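# Numerical Dynamic Programming with Chebyshev Polynomials in Analytic Turnpike Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chebyshev interpolation is neither monotone in the data nor shape-preserving, and value function iteration with it may diverge. We prove that it converges for all sufficiently high degrees, with exponentially small error, in a broad class of concave problems with any number of continuous states, finitely many shocks, and any discount factor. We assume analytic data, nonsingular second and cross derivatives of the payoff, interior choices, a uniform turnpike property, and a nonresonance condition. In deterministic problems the last condition always holds with one state, and holds for almost every steady-state Jacobian with several. Analyticity cannot be replaced by infinite differentiability: we construct a smooth one-state problem with all the other properties in which the iteration is unstable for infinitely many degrees.

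Polynomial approximation of the value function goes back to Bellman et al. (1963), and since Judd (1992) interpolation at Chebyshev nodes has been a standard method in economics. It can be extremely accurate, and it can fail. In the growth problems of Judd and Solnick (1994), polynomials with twelve nodes give relative errors below $10^{-6}$, yet four of twelve polynomial runs do not converge when the state space is enlarged. Those authors advocate shape-preserving splines. They also raise the question of which properties of a problem determine whether the unprotected methods work.

The available theory mostly avoids this question. Nonexpansive approximations inherit the contraction property (Gordon, 1995; Stachurski, 2008), and Santos and Vigo-Aguiar (1998) obtain second-order accuracy for linear interpolation in smooth concave problems. Cai and Judd (2013) stabilize polynomials by imposing shape constraints. Glau et al. (2019) bound the error of Chebyshev interpolation over a finite horizon, but such bounds grow with each period.

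The closest spectral results concern transfer operators. Bandtlow and Slipantschuk (2020) treat Chebyshev interpolation under a complex contraction condition on ellipses, and Wormell (2019) treats Galerkin projection under a contraction condition in the variable $\arccos x$. Both are one-dimensional. The latter condition fails even for the policy $k^\alpha$ on an interval that begins near zero.

We study the unmodified algorithm. Let $V_n^N$ be its $n$th iterate with $N$ nodes per dimension, and let $V^*$ be the true value function. Under assumptions (A1)–(A3) and the nonresonance condition below, Theorem 10 shows that

$$\|V_n^N-V^*\|\le C(\rho^n+e^{-cN})\qquad\text{for all }n\text{ and all large }N,$$

where $\rho$ is any number between the discount factor and one. The iterates also remain concave, although nothing forces them to. No oversampling is used, and the shocks need not smooth the value function.

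The difficulty is that a polynomial interpolant transmits errors across the whole state space. The policy carries errors away from the turnpike, and interpolation carries them back. We show that in an analytic problem with $d$ states an error can survive at most $d+1$ long-range transmissions. In a smooth problem it can circulate indefinitely, and Theorem 11 shows that it can then grow.

We first describe the problems and check the assumptions in the Judd–Solnick example. We then analyze the short-range and long-range effects of interpolation and prove convergence. The unstable example comes last.

## 1. Concave Dynamic Programming Problems

The continuous state $x$ lies in a box, which we rescale to $X=[-1,1]^d$. The shock $z$ follows a finite Markov chain, and $0<\beta<1$. The control is the next state $y$, and

$$(TV)(x,z)=\max_{y\in X}\;u(x,y,z)+\beta E\{V(y,z^+)\mid z\}.$$

Infeasible choices have $u=-\infty$. We write $\|\cdot\|$ for the supremum norm, and $C,c$ for positive constants which may change from line to line. The exact iterates from an initial guess $V_0$ are $W_n=T^nV_0$.

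**(A1)** Each $u(\cdot,\cdot,z)$ is concave and upper semicontinuous on $X\times X$. There is an open set $\Omega_z\subset\mathbb R^d\times\operatorname{int}X$ on which it is given by a real-analytic function with negative definite Hessian and $\det u_{xy}\ne0$.

**(A2)** $V_0$ is concave and analytic on $X$. The pairs $(x,y)$ for which $y$ attains $(TW_n)(x,z)$ lie in a compact subset of $\Omega_z$ which does not depend on $n$.

The next lemma is essentially known; see Santos (1991).

**Lemma 1.** *Under (A1) and (A2), each $W_n$ is concave and analytic, and the maximizer $g_n$ in $TW_n$ is unique. Moreover $W_n\to V^*$ in $C^2$ and $g_n\to g$ in $C^1$, the matrix $Dg$ is invertible, and the $W_n$ with $n\ge1$ are uniformly strongly concave. For some $c_0>0$ and all $y\in X$,*

$$u(x,y,z)+\beta E\{V^*(y,z^+)\mid z\}\le V^*(x,z)-c_0|y-g(x,z)|^2.\tag{1}$$

**Proof.** The first sentence follows by induction and the implicit function theorem. Near the compact set in (A2) we have $aI\le-D^2u\le bI$ for some $a,b>0$. This gives a uniform quadratic loss near each maximizer, which concavity extends to $X$:

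$$u(x,y,z)+\beta E\{W_n(y,z^+)\mid z\}\le W_{n+1}(x,z)-c_0|y-g_n(x,z)|^2 .$$

Hence $c_0\|g_n-g_k\|^2\le2\|W_n-W_k\|$. Since $T$ is a contraction, $W_n$ and $g_n$ converge uniformly, and (1) follows.

Let $H_n=-D^2W_n$. Differentiating the first-order and envelope conditions gives

$$\xi^\top H_{n+1}\xi=\min_\zeta\Big[-D^2u\,[(\xi,\zeta),(\xi,\zeta)]+\beta\,\zeta^\top E\{H_n(g_n,z^+)\mid z\}\zeta\Big],\tag{2}$$

with $D^2u$ evaluated at $(x,g_n(x,z),z)$. Thus $aI\le H_{n+1}\le bI$, and the first term contributes at least the fraction $a/b$ of the minimum.

Consider the least $t\ge1$ such that $H_n(x,z)\le tH_k(x',z)$ for all $z$. Let $\tau$ be its upper limit as $n,k\to\infty$ and $|x-x'|\to0$. Using the minimizer for $(k,x')$ in formula (2) for $(n,x)$, we get $\tau\le a/b+(1-a/b)\tau$. So $\tau=1$, and $H_n$ is uniformly Cauchy. Finally, $Dg_n=-(u_{yy}+\beta E\,D^2W_n)^{-1}u_{yx}$ converges uniformly to an invertible limit. ■

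Our turnpike assumption says that optimal paths which face the same shocks approach one another.

**(A3)** There is $\gamma<1$ such that the optimal paths $x_t=g(x_{t-1},z_{t-1})$ satisfy $\|\partial x_n/\partial x_0\|\le C\gamma^n$ for all $x_0$ and all sequences of shocks.

Following Araujo and Scheinkman (1977), we use it to obtain further regularity from the Euler equations.

**Lemma 2.** *Under (A1)–(A3), the $W_n$ and $V^*$ have uniformly bounded holomorphic extensions to a common complex neighborhood of $X$. The policy $g$ is analytic.*

**Proof.** Fix a horizon $n$ and an initial state. The optimal plan $(x_t)_{1\le t\le n}$, indexed by shock histories, solves

$$u_y(x_{t-1},x_t,z_{t-1})+\beta E_{t-1}u_x(x_t,x_{t+1},z_t)=0,$$

with $DV_0(x_n,z_n)$ in place of $u_x$ when $t=n$. Put $J_t=Dg_{n-t}(x_{t-1},z_{t-1})$ and $Q_t=u_{yy}+\beta E_{t-1}D^2W_{n-t}$. The linearized equations, with right-hand sides $r_t$ and $\xi_0=0$, are equivalent to

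$$p_t=r_t+\beta E_{t-1}J_{t+1}^\top p_{t+1}\quad(t<n),\qquad p_n=r_n,\qquad \xi_t=J_t\xi_{t-1}+Q_t^{-1}p_t .$$

By (A3) and the $C^1$ convergence of $g_n$, products of consecutive $J_t$ decay geometrically, uniformly in $n$. The linearization therefore has a uniformly bounded inverse in the supremum norm over dates and histories.

The holomorphic implicit function theorem now extends $x_1$, and hence $DW_n=u_x(x_0,x_1,z_0)$, to a complex ball about $x_0$. The radius and the bound do not depend on $n$ or $x_0$. Montel's theorem gives the claim for $V^*$, and the first-order condition gives it for $g$. ■

## 2. An Optimal Growth Problem

The example of Judd and Solnick has $u(k,y)=v(f(k)-y)$, where $v'(c)=c^{-s}$ with $s>0$, and $f(k)=k+(1-\beta)k^\alpha/(\alpha\beta)$ with $0<\alpha<1$. Take any interval $[a,b]$ with $0<a<1<b$. Start from the value of keeping capital constant,

$$V_0(k)=v(f(k)-k)/(1-\beta).$$

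Assumption (A1) holds on the set where $a<y<b$ and consumption is positive.

For (A2), put $c_a=f(a)-a$ and $c_b=f(b)-b$. Choices are interior as long as

$$\beta W_n'(a)>v'(c_a),\qquad \beta W_n'(b)<v'(c_b).$$

These inequalities hold for $n=0$ because $\beta f'(a)>1>\beta f'(b)$. They persist with a fixed margin, since the envelope theorem gives $W_{n+1}'(a)\ge v'(c_a)f'(a)$ and $W_{n+1}'(b)\le v'(c_b)f'(b)$.

If consumption is below $c_a/2$, then $y-a\ge c_a/2$, and concavity bounds $v'(c)=\beta W_n'(y)$ uniformly. So consumption stays away from zero, and (2) bounds $W_n''$. The fixed margin then keeps $y$ away from $a$ and $b$.

The policy is increasing and has the single fixed point $1$, which attracts all paths uniformly. The linearized Euler equation has one root in $(0,1)$ and one above $1/\beta$, so $g'(1)<1$. Thus (A3) holds.

## 3. Chebyshev Value Function Iteration

**3.1. Interpolation and Aliasing.** Let $\Pi_N$ be interpolation by polynomials of degree less than $N$ in each variable, on the tensor grid with coordinates $\cos((j+\frac12)\pi/N)$, $0\le j<N$. The algorithm is

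$$V_0^N=V_0,\qquad V_{n+1}^N=\Pi_NTV_n^N .$$

The norm $\Lambda_N$ of $\Pi_N$ is of order $(\log N)^d$. Lemma 2 and the classical estimate for analytic functions give

$$\|\Pi_NW-W\|_{C^2}\le Ce^{-cN},\qquad W\in\{V^*,W_0,W_1,\dots\}.\tag{3}$$

Write $x=\cos\theta$ coordinatewise, with $\theta$ on the torus $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$. The policy becomes

$$G_z(\theta)=\arccos g(\cos\theta,z).$$

This map is analytic and even in each variable, and its range is a compact subset of $(0,\pi)^d$. Call $\theta$ *regular* if no coordinate is $0$ or $\pi$. The matrix $DG_z$ is invertible at regular points. By (A3), every composition of $n$ of these maps has Lipschitz constant at most $C\gamma^n$.

Composition with $G_z$ turns a wave $e^{iN\omega\cdot\theta}$ into one with local frequency $DG_z^\top\omega$. Interpolation then reduces that frequency modulo $2\mathbb Z^d$ to the cube $K=[-1,1]^d$. This reduction is called aliasing; Goodman et al. (1994) study its effects in hyperbolic equations. It is discontinuous on the boundary of $K$, so we count visits to the boundary.

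**Definition 3.** Given a path $\theta_t=G_{z_{t-1}}(\theta_{t-1})$, put $B_t=DG_{z_{t-1}}(\theta_{t-1})$. A *frequency chain* is a sequence $\omega_0,\dots,\omega_n$ in $K$ with

$$\omega_{t-1}-B_t^\top\omega_t\in2\mathbb Z^d .$$

Let $h_n$ be the largest number of indices $t<n$ with $\omega_t\in\partial K$, over all paths and chains. The problem is *nonresonant* if $h_n/n\to0$.

**Theorem 4.** *Under (A1)–(A3), the problem is nonresonant in each of the following cases.*

1. *There is $t_0$ such that, on every path, each column of $B_t$ has absolute sum less than one for $t>t_0$.*
2. *The problem is deterministic and $d=1$.*
3. *The problem is deterministic, and the Jacobian $B$ of $G$ at its steady state lies outside a certain Lebesgue null set of $d\times d$ matrices, which depends only on $d$.*

**Proof.** In case 1, $B_t^\top\omega_t$ is interior to $K$ for $t>t_0$, so $h_n\le t_0$. In a deterministic problem, (A3) gives a unique steady state, and $B_t\to B$ uniformly. If $d=1$ then $|B|<1$, and case 1 applies.

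For case 3, call $B$ *exceptional* if some chain with $B_t\equiv B$ meets $\partial K$ at $d+1$ different times. Fix a matrix $B$ and consider its multiples $\tau B$, $\tau>0$. Number the chain backwards, so that $\omega^{(s+1)}=\tau B^\top\omega^{(s)}+2m_s$ with $m_s\in\mathbb Z^d$. Fix the $m_s$, the times $s_0<\dots<s_d$, and the faces that are met. The conditions for meeting them read

$$\tau^{s_i}\big((B^\top)^{s_i}\omega^{(0)}\big)_{a_i}=P_i(\tau),\qquad i=0,\dots,d,$$

where each $P_i$ is a polynomial whose constant term is an odd integer.

The $d+1$ linear forms $\omega\mapsto((B^\top)^{s_i}\omega)_{a_i}$ satisfy a nontrivial linear relation, with coefficients $b_i$ say. Hence $\sum_ib_i\tau^{-s_i}P_i(\tau)=0$. The last nonzero $b_i$ contributes a lowest power of $\tau$ which no other term can cancel, so only finitely many $\tau$ qualify.

There are countably many choices of the discrete data. The exceptional set therefore meets each ray in a countable set. It is a countable union of closed sets, and so it is null.

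Suppose $B$ is not exceptional, and fix $\ell$. By compactness, every sufficiently late block of $\ell$ consecutive frequencies in a true chain meets $\partial K$ at most $d$ times. Thus $\limsup h_n/n\le d/\ell$ for every $\ell$. ■

The matrix $B$ is obtained from $Dg$ at the steady state by a diagonal similarity.

**3.2. The Linearized Iteration.** Let $\mathcal P_N$ be the space of trigonometric polynomials with frequencies in $(-N,N)^d$, with one component for each $z$. Its $L^p$ norms are equivalent up to powers of $N$, and we always take the maximum over $z$. An operator is *negligible* if its norm is $O(N^{-k})$ for every $k$.

Let $M=M_1\cdots M_d$ be the Fourier projection onto $\mathcal P_N$, where $M_a$ acts in the variable $\theta_a$. By M. Riesz's theorem it is bounded on $L^p$, $1<p<\infty$, uniformly in $N$. Put $e_m(\theta)=(-1)^{m_1+\dots+m_d}e^{2iNm\cdot\theta}$. Each $e_m$ equals one at the nodes, and for smooth even $w$ the aliasing formula is

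$$\Pi_Nw=\sum_{m\in\mathbb Z^d}M(e_mw).$$

The linearization of the algorithm at $V^*$ is the operator on $\mathcal P_N$ given by

$$(Af)(\cdot,z)=\beta\,\Pi_N\,E\{f(G_z(\cdot),z^+)\mid z\}.$$

We first remove the points where $DG_z$ is singular. Since $G_z$ is even, there is a symmetric neighborhood $O$ of $\{0,\pi\}$ such that $|\partial_aG_z|_1\le\frac12$ whenever $\theta_a\in O$. We choose it to contain no coordinate of any point in the range of any $G_z$. Let $\chi_0$ be smooth and even, with values in $[0,1]$, vanishing near $\{0,\pi\}$, and with $1-\chi_0$ supported in $O$. Put $\chi(\theta)=\prod_a\chi_0(\theta_a)$, and define

$$C_zw=\chi\cdot(w\circ G_z),\qquad S_z=\sum_{|m|_\infty\le m_0}e_mC_z,\qquad(\tilde Af)(\cdot,z)=\beta MS_z\,E\{f(\cdot,z^+)\mid z\}.$$

Here $m_0$ is a fixed integer exceeding $1+\max|\partial_aG_z|_1$. As $G_z$ is a local diffeomorphism on the support of $\chi$, there is $\Gamma\ge1$ such that

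$$\|C_zw\|_p\le\Gamma^{1/p}\|w\|_p\qquad(1\le p<\infty).\tag{4}$$

**Lemma 5.** *For large $N$ and $|\lambda|\ge\beta$, we have on $\mathcal P_N$*

$$\lambda-A=\big(I-\lambda^{-1}\tilde A+R(\lambda)\big)(\lambda-Y).$$

*The inverse of $\lambda-Y$ is bounded by a power of $N$. The operator $R(\lambda)$ is uniformly negligible, analytic in $\lambda$, and zero at infinity.*

**Proof.** Split $A=A_\chi+Y$ by inserting $\chi$ and $1-\chi$ before interpolating. Integration by parts shows that the terms with $|m|_\infty>m_0$ have a negligible sum, so $A_\chi-\tilde A$ is negligible.

Write $1-\chi$ as a sum of $d$ terms, of which the $a$th contains the factor $1-\chi_0(\theta_a)$. On its support, each phase $k\cdot G_z$ with $|k|_\infty<N$ has $\theta_a$-derivative at most $N/2$ in absolute value. Interpolation in $\theta_a$ therefore reproduces that term up to a negligible error, and the term vanishes for $\theta_a\notin O$. Interpolation in the other variables costs only logarithms. Hence $Yf$ is negligible on the ranges of the $G_z$.

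Both $A_\chi$ and $Y$ read their arguments only on those ranges, so $A_\chi Y$ and $Y^2$ are negligible. The lemma follows from

$$(\lambda-Y)^{-1}=(\lambda+Y)(\lambda^2-Y^2)^{-1},\qquad \lambda-A=\big(I-A_\chi(\lambda-Y)^{-1}\big)(\lambda-Y).\quad■$$

**3.3. Short-Range Errors.** The operator $M_a$ is convolution with the Dirichlet kernel $\sin Nt\cot(t/2)-\cos Nt$. Fix a smooth even function $\psi$ which is supported in $[-1,1]$ and equals one near zero. Multiplying the kernel by $\psi(t/r)$ and by $1-\psi(t/r)$ gives a splitting

$$M_a=M_a^\flat+M_a^\sharp .$$

The kernel of $M_a^\sharp$ has the form

$$\varphi_+(t)e^{iNt}+\varphi_-(t)e^{-iNt},\tag{5}$$

with $\varphi_\pm$ smooth, periodic, and independent of $N$. The Fourier coefficients of $\psi(t/r)$ have bounded absolute sum. Hence $M^\flat=M_1^\flat\cdots M_d^\flat$ has $L^p$ norm at most some $C_p\ge1$, independent of $N$ and of $r\le1$.

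We write $MS_z=L_z+F_z$, where $L_z=M^\flat S_z$ is the *local* factor and $F_z=(M-M^\flat)S_z$ is the *far* factor. The next proof counts branchings as in the theory of piecewise affine maps (Buzzi, 1997).

**Lemma 6.** *Suppose the problem is nonresonant, and let $\kappa>1$. There are $p\ge2$, $r>0$ and $C$ such that $\Gamma^{1/p}<\kappa$ and, for every $n$ and every sequence of shocks,*

$$\limsup_{N\to\infty}\|L_{z_0}\cdots L_{z_{n-1}}\|_{L^p\to L^p}\le C\kappa^n .$$

**Proof.** Choose $p$, and then $\ell$, so that

$$\Gamma^{1/p}(2^dC_p)^{h_\ell/\ell}<\kappa.\tag{6}$$

We choose $r$ below. For fixed $n$ we may ignore negligible errors. Frequencies are measured in units of $N$, and distances in the maximum norm.

The rightmost factor is bounded and produces frequencies in $[-2,2]^d$, so it suffices to consider inputs of that kind. Using smooth Fourier multipliers, split the input into pieces whose frequencies lie within $r$ of a point $\omega_n$. Also cover $\mathbb T^d$ by cubes of radius $r$. These steps cost a constant which depends on $r$ but not on $n$. We estimate the output of one piece on one cube.

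Let $\theta_0$ be the center of the cube, and let $\theta_t$ be its path. Each $M^\flat$ has range $r$, and compositions of the $G_z$ contract geometrically. The output on the cube is therefore unchanged if we multiply $C_{z_t}$ by a smooth cutoff, with values in $[0,1]$, supported within $C_1r$ of $\theta_t$. Here $C_1$ is independent of $r$ and $n$. On that support, $DG_{z_t}=B_{t+1}+O(r)$.

Now expand the sums over $m$. Each branch defines points $\omega_{t-1}=B_t^\top\omega_t+2m_t$. By integration by parts, one step maps the frequencies of a branch according to this same affine rule, with an error $O(r)$. Products of the $B_t$ decay geometrically, so these errors do not accumulate. The frequencies at stage $t$ lie within $C_2r$ of $\omega_t$, with $C_2$ independent of $r$ and $n$. A branch is annihilated by $M^\flat$ as soon as $\omega_t$ is farther than $2C_2r$ from $K$, so the surviving frequencies stay bounded.

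There are two kinds of step. If every coordinate of $B_t^\top\omega_t$ is farther than $2C_2r$ from the odd integers, at most one branch survives, and $M^\flat$ acts on it as the identity. Otherwise at most $2^d$ branches survive. On each of them $M^\flat$ costs a factor $C_p$, and $\omega_{t-1}$ is within $O(r)$ of $\partial K$.

For small $r$, any $\ell$ consecutive steps after the first include at most $h_\ell$ steps of the second kind. If not, a limit as $r\to0$ would be a frequency chain contradicting the definition of $h_\ell$. Fix such an $r$. Summing over the branches and using (4), we obtain the bound

$$C\,\Gamma^{n/p}(2^dC_p)^{nh_\ell/\ell+\ell},$$

which is $O(\kappa^n)$ by (6). ■

Theorem 4 and Lemmas 5 and 6 use only the smoothness of $G_z$. Analyticity enters next.

**3.4. Long-Range Errors.** We track the joint distribution of an error over positions and frequencies. For a smooth function $q(\theta,\omega)$ with bounded derivatives, put

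$$\operatorname{Op}(q)f=\sum_kq(\theta,k/N)\hat f(k)e^{ik\cdot\theta}.$$

We consider sequences $f_N$ which are bounded in $L^2$ and whose frequencies $k/N$ lie in a fixed bounded set, up to an $L^2$ error $o(1)$. All the operators used below preserve this class. Along a subsequence there is a finite *defect measure* $\mu$ on $\mathbb T^d\times\mathbb R^d$ such that

$$\|\operatorname{Op}(q)f_N\|_2^2\to\int|q|^2d\mu\quad\text{for all such }q.$$

We say that $f_N$ is *concentrated* on a closed set $\Sigma$ if all its defect measures are carried by $\Sigma$. We use the following standard facts (Zworski, 2012).

- The sequence $\operatorname{Op}(q)f_N$ has defect measure $|q|^2\mu$.
- A sum is concentrated on the union of the sets for its terms.
- A sequence concentrated on the empty set tends to zero in $L^2$.
- If $f_N$ is concentrated on $\Sigma$, then $e_mC_zf_N$ is concentrated on

$$\{(\theta,\;2m+DG_z(\theta)^\top\omega):\ \theta\in\operatorname{supp}\chi,\ (G_z\theta,\omega)\in\Sigma\}.\tag{7}$$

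Call $\Sigma$ *affine-analytic* if it is the common zero set of a family of functions $b_0(\theta)+b_1(\theta)\cdot\omega$ with coefficients analytic on $\mathbb T^d$. Its fibers $\Sigma(\theta)$ are affine subspaces. Its *rank* is the largest dimension of a fiber over a regular point, the empty set having dimension $-1$.

An *$a$-circle* is obtained by varying $\theta_a$ while all other coordinates of $(\theta,\omega)$ stay fixed. By analyticity, such a circle either lies in $\Sigma$ or meets it in a finite set. For $\sigma=\pm1$, let $\Sigma_{a,\sigma}$ be the union of the $a$-circles which lie in $\Sigma$ and have $\omega_a=\sigma$. This set is again affine-analytic: it is defined by $\omega_a=\sigma$ and all translates in $\theta_a$ of the equations for $\Sigma$.

**Lemma 7.** *Let $f_N$ be concentrated on a finite union $\Sigma=\bigcup_i\Sigma^i$ of affine-analytic sets. Then $M_a^\sharp f_N$ is concentrated on $\bigcup_{i,\sigma}\Sigma^i_{a,\sigma}$. Both $M_af_N$ and $M_a^\flat f_N$ are concentrated on $\Sigma$.*

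**Proof.** Let $U$ be convolution with one term $\varphi_\sigma(t)e^{i\sigma Nt}$ of (5). Its Fourier multiplier is $\hat\varphi_\sigma(k_a-\sigma N)$, which tends uniformly to zero outside any neighborhood of $\omega_a=\sigma$. Thus $Uf_N$ is concentrated on that hyperplane.

Pass to a subsequence along which $f_N$ and $Uf_N$ have defect measures. Let $y$ denote the coordinates other than $\theta_a$ and $\omega_a$, and let $\nu$ and $\nu'$ be the $y$-marginals of the two measures. Let $\mathcal O$ be the open set of those $y$ whose $a$-circle in $\{\omega_a=\sigma\}$ lies in no $\Sigma^i$. We must show that $\nu'(\mathcal O)=0$.

Fix $\epsilon>0$ and $y\in\mathcal O$. The circle over $y$ meets $\Sigma$ in finitely many points. Choose a smooth $\eta(\theta_a)\in[0,1]$ which equals one near these points and whose support has length at most $\epsilon$. Let $q$ be a function of $y$ supported in a sufficiently small neighborhood of the given point. Then the support of $(1-\eta)q$ misses $\Sigma\cap\{\omega_a=\sigma\}$. Since $\operatorname{Op}(q)$ commutes with $U$,

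$$\operatorname{Op}(q)Uf_N=U\eta\operatorname{Op}(q)f_N+o(1).$$

The kernel of $U$ is bounded, so Cauchy–Schwarz gives $\|U\eta\|_{L^2\to L^2}^2\le C\epsilon$. Therefore $\int|q|^2d\nu'\le C\epsilon\int|q|^2d\nu$. This shows that $\nu'\le C\epsilon\nu$ near each point of $\mathcal O$, and hence on $\mathcal O$. Letting $\epsilon\to0$ proves the first claim.

For the second claim, split $M_a$ at an arbitrary range $r'$. The far part of $M_af_N$ is concentrated on $\Sigma$, by the first claim. The local part is given by a uniformly bounded convolution whose kernel is supported in $|t|\le r'$, so it is concentrated within distance $r'$ of $\Sigma$. As $r'$ is arbitrary, $M_af_N$ is concentrated on $\Sigma$. So is $M_a^\flat f_N=M_af_N-M_a^\sharp f_N$. ■

The key fact is that each far factor removes one degree of freedom from the frequency.

**Lemma 8.** *Fix a product of factors $L_z$ and $F_z$ which contains at least $d+2$ far factors. For $2\le p<\infty$, its $L^p$ norm on inputs from $\mathcal P_N$ tends to zero as $N\to\infty$.*

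**Proof.** Let $\Sigma$ be affine-analytic. The set (7) is contained in an affine-analytic set $\Sigma^*$ whose fibers over regular points are

$$\Sigma^*(\theta)=2m+DG_z(\theta)^\top\Sigma(G_z\theta).$$

To obtain its equations, substitute $(G_z\theta,\,DG_z^{-\top}(\omega-2m))$ in those of $\Sigma$ and multiply by $\det DG_z$. Since $G_z\theta$ is regular, $\operatorname{rank}\Sigma^*\le\operatorname{rank}\Sigma$.

We claim that each nonempty fiber of $\Sigma^*_{a,\sigma}$ over a regular point has smaller dimension than the corresponding fiber of $\Sigma^*$. Let $\omega\in\Sigma^*_{a,\sigma}(\theta)$, and let $\iota$ change the sign of the $a$th coordinate. The whole $a$-circle through $(\theta,\omega)$ lies in $\Sigma^*$, so $\omega\in\Sigma^*(\iota\theta)$. Since $G_z\circ\iota=G_z$,

$$\Sigma^*(\iota\theta)-2m=\iota\big(\Sigma^*(\theta)-2m\big).$$

Hence $\Sigma^*(\theta)$ contains $2m+\iota(\omega-2m)$, whose $a$th coordinate is $4m_a-\sigma$. This differs from $\sigma$, because $m_a$ is an integer and $\sigma=\pm1$. So $\Sigma^*(\theta)$ is not contained in the hyperplane $\omega_a=\sigma$, whereas $\Sigma^*_{a,\sigma}(\theta)$ is. This proves the claim.

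Now apply the product to any $L^2$-bounded sequence in $\mathcal P_N$. The sequence is initially concentrated on the whole space, which has rank $d$. By Lemma 7 it is concentrated, after each factor, on a finite union of affine-analytic sets. A local factor does not raise their maximal rank.

In a far factor, $M-M^\flat$ is a sum of $d$ products of commuting one-dimensional operators, and each product contains some $M_a^\sharp$. Apply that operator first. Lemma 7 and the claim show that the maximal rank falls by at least one, unless it is already $-1$.

After $d+1$ far factors, all fibers over regular points are empty. At the next factor the set (7) is empty, and the sequence tends to zero. This proves the lemma for $p=2$. The product, preceded by the projection $M$, is uniformly bounded on $L^{2p}$, so the Riesz–Thorin theorem gives the general case. ■

**3.5. Convergence of Chebyshev Approximations.** We can now show that the linearized algorithm contracts almost as fast as the exact one.

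**Theorem 9.** *Suppose that (A1)–(A3) hold and the problem is nonresonant. For each $\rho>\beta$ there is $k$ such that, in the supremum norm, $\|A^n\|\le N^k\rho^n$ for all $n$ and all large $N$. In particular, the spectral radius of $A$ tends to $\beta$.*

**Proof.** Choose $\kappa>1$ with $\beta\kappa<\rho$, and take $p$ and $r$ from Lemma 6. The operator $\tilde A^n$ is $\beta^n$ times an average over shock sequences of products of $n$ factors $L_z+F_z$. Expand these products. By Lemma 8, the terms with more than $d+1$ far factors vanish in the limit. There are $O(n^{d+1})$ other terms, each made of at most $d+1$ bounded far factors and at most $d+2$ runs of local factors. Hence, on $\mathcal P_N$,

$$\limsup_{N\to\infty}\|\tilde A^n\|_{L^p\to L^p}\le Cn^{d+1}(\beta\kappa)^n .$$

Fix $n$ so that the right side is less than $\rho^n/2$. For large $N$, the inverse of $I-\lambda^{-1}\tilde A$ is then uniformly bounded on $|\lambda|\ge\rho$. By Lemma 5, $(\lambda-A)^{-1}$ exists there and is bounded by a power of $N$. Cauchy's formula gives the estimate. Constants are eigenvectors of $A$ with eigenvalue $\beta$, which gives the last statement. ■

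**Theorem 10.** *Suppose that (A1)–(A3) hold and the problem is nonresonant. Let $\beta<\rho<1$. There are $C,c,k'>0$ such that, for all large $N$, the map $\Pi_NT$ has a fixed point $V^N$ with the following properties.*

1. *$\|V_n^N-V^N\|\le C\rho^n$ for every $n$.*
2. *$\|V^N-V^*\|_{C^2}+\|g^N-g\|\le Ce^{-cN}$, where $g^N$ is the policy computed from $V^N$.*
3. *Every iterate $V_n^N$ with $n\ge1$ is strictly concave.*
4. *The iteration also converges to $V^N$ from every polynomial in the range of $\Pi_N$ which is within $N^{-k'}$ of $V^*$.*

**Proof.** Let $f$ and $f'$ be $C^1$ functions, and let $y$ and $y'$ attain $T(V^*+f)$ and $T(V^*+f')$ at $(x,z)$. By (1), $|y-g|\le\|Df\|/c_0$, and likewise for $y'$. The difference of the two maxima lies between $\beta E(f-f')(y')$ and $\beta E(f-f')(y)$. Therefore

$$\big|T(V^*+f)-T(V^*+f')-\beta E(f-f')(g)\big|\le C\|D(f-f')\|\max(\|Df\|,\|Df'\|).\tag{8}$$

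Apply Theorem 9 with some $\rho_1\in(\beta,\rho)$, and put $\|f\|_*=\sup_n\rho_1^{-n}\|A^nf\|$. Then $\|f\|\le\|f\|_*\le N^k\|f\|$ and $\|Af\|_*\le\rho_1\|f\|_*$. Let $\mathcal B$ be the ball of radius $N^{-k-6}$ about $\Pi_NV^*$ in this norm.

Polynomials satisfy Markov's inequality $\|Df\|\le CN^2\|f\|$. By (3) and (8), the Lipschitz constant of $\Pi_NT$ on $\mathcal B$ is at most

$$\rho_1+CN^{k+2}\Lambda_N\big(N^{-k-4}+e^{-cN}\big),$$

which is below $\rho$ for large $N$. The map moves the center of $\mathcal B$ by an exponentially small amount. It is therefore a contraction of $\mathcal B$, and its fixed point $V^N$ is exponentially close to $V^*$. This gives property 4. Markov's inequality, (3), and the bound on $|y-g|$ give property 2.

It remains to reach $\mathcal B$ from $V_0$. By (3),

$$\|V_{n+1}^N-W_{n+1}\|\le\Lambda_N\|V_n^N-W_n\|+Ce^{-cN}.$$

Let $n_1=\lceil\sqrt N\rceil$. Since $\Lambda_N^{n_1}=e^{o(N)}$, the difference $V_n^N-W_n$ is exponentially small for all $n\le n_1$. For these $n$ we thus have $\|V_n^N-V^N\|\le C\beta^n$. In particular, $V_{n_1}^N\in\mathcal B$. For later $n$,

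$$\|V_n^N-V^N\|\le CN^k\beta^{n_1}\rho^{n-n_1}\le C\rho^n .$$

This is property 1. The same estimates give $\sup_{n\ge1}\|V_n^N-\Pi_NW_n\|\le C\rho^{\sqrt N}$. By Markov's inequality and (3), $\sup_{n\ge1}\|V_n^N-W_n\|_{C^2}\to0$. Property 3 now follows from Lemma 1. ■

By Section 2 and Theorem 4, this theorem covers the Judd–Solnick growth problem on every interval $[a,b]$ with $0<a<1<b$. That includes the enlarged interval on which they observed failures. From the initial guess of Section 2, such failures cannot persist as the degree rises.

Nonresonance was used only to obtain (6) for a single $p$ and $\ell$. Under a sufficiently small $C^1$ change in the policy, $\Gamma$ can be chosen uniformly and, by compactness, $h_\ell$ does not rise. Hence, for given $\beta$ and $\rho$, Theorem 10 also covers stochastic problems satisfying (A1)–(A3) whose policies $g(\cdot,z)$ are all sufficiently $C^1$-close to that of a fixed nonresonant deterministic problem.

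## 4. An Unstable Smooth Example

Lemma 7 rests on the fact that an analytic identity which holds on an interval holds everywhere. A smooth policy can act as a translation in $\theta$ on part of the state space. The fastest oscillation that the grid can represent then feeds back on itself.

**Theorem 11.** *Let $0.99\le\beta<1$. There is a deterministic problem with $d=1$, an increasing policy, and $V_0=V^*=-x^2/2$, which is nonresonant and satisfies (A1)–(A3), except that $u$ is only $C^\infty$ on $\Omega$. For all large $N$ in an arithmetic progression, $V^*$ is an unstable fixed point of $\Pi_NT$. Along this progression, the Jacobian has an eigenvalue converging to a number greater than one.*

**Proof.** *The policy.* Since

$$\frac{0.95}{\pi}\sum_{k\ge0}\frac{0.99^{k+2}}{k+2}=\frac{0.95}{\pi}(\log100-0.99)>1.09,\tag{9}$$

we can fix $q$ so that the sum over $k\le q$ still makes the left side exceed one. Let $\epsilon=\pi/(2Q)$, where $Q$ is a large integer, and put

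$$I_1=\tfrac\pi2+\epsilon[-40q,-2],\qquad I_2=\tfrac\pi2+\epsilon[0,38].$$

Choose a smooth $G$ on $[0,\pi]$ such that

$$G(\theta)=\theta+40\epsilon\ \text{ on }I_1,\qquad G(\theta)=\theta+39\epsilon\ \text{ on }I_2 .$$

We require that $0<G'<1$ elsewhere in $(0,\pi)$, and that $G'=\epsilon\sin\theta$ for $|\theta-\pi/2|\ge50q\epsilon$. Extend $G$ evenly.

The range of $G$ is within $O(\epsilon)$ of $\pi/2$. The function $g(x)=\cos G(\arccos x)$ is smooth on $X$ and satisfies $0<g'\le1/\cos(50q\epsilon)$. Take $\epsilon$ so small that $\beta\|g'\|^2<1$ and $\sin\theta\ge0.99$ on $I_1\cup I_2$.

The map $G$ has a single fixed point. It lies to the right of $I_2$, attracts all paths uniformly, and has $G'<1$. Thus (A3) holds, and the problem is nonresonant by case 1 of Theorem 4.

*The payoff.* Following Boldrin and Montrucchio (1986), put

$$\tilde u(x,y)=-\tfrac12x^2+\tfrac\beta2y^2-\tfrac b2(y-g(x))^2 .$$

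Its tangent plane at $(x_0,g(x_0))$ exceeds it by

$$\tfrac12(x-x_0)^2-\tfrac\beta2(y-g(x_0))^2+\tfrac b2(y-g(x))^2 .$$

Since $\beta\|g'\|^2<1$, for large $b$ this is at least $c\,|(x,y)-(x_0,g(x_0))|^2$. So $\tilde u$ has negative definite Hessian near the graph of $g$. By compactness, its tangent planes at all points sufficiently near the graph also lie above it.

The concave envelope $u$ of $\tilde u$ on $X\times X$ therefore equals $\tilde u$ near the graph, where $u_{xy}=bg'>0$. Since $u$ lies below the tangent plane at $(x,g(x))$,

$$u(x,y)-\tfrac\beta2y^2\le-\tfrac12x^2-\tfrac\beta2(y-g(x))^2,$$

with equality at $y=g(x)$. Hence $V^*=-x^2/2$ and the policy is $g$. For $N\ge3$, $V^*$ is a fixed point of $\Pi_NT$, and (8) shows that the Jacobian there is $A$.

*The amplitude of the oscillation.* For odd functions on the circle define

$$(\mathcal Hf)(\theta)=\frac1\pi\,\mathrm{p.v.}\!\int_0^\pi\frac{f(t)\sin t}{\cos t-\cos\theta}\,dt .$$

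This is the conjugate function operator. It sends $\sin k\theta$ to $-\cos k\theta$ and is bounded on $L^p$, $1<p<\infty$. We seek a number $\lambda>1/0.99$ and a bounded odd $f\neq0$, vanishing on $(0,\pi)\setminus(I_1\cup I_2)$, such that

$$\lambda f(\theta)=f(\theta+40\epsilon)\ \text{ on }I_1,\qquad\lambda f(\theta)=(\mathcal Hf)(\theta+39\epsilon)\ \text{ on }I_2.\tag{10}$$

Given $f$ on $I_2$, set $f(t-40k\epsilon)=\lambda^{-k}f(t)$ for $t\in I_2$ and $1\le k\le q$, and set $f=0$ elsewhere in $(0,\pi)$. This solves the first equation. The second becomes $f=U_\lambda f$, where $U_\lambda$ is an integral operator on $C(I_2)$ with a positive continuous kernel. The $k$th translate of $I_2$ has length $38\epsilon$ and lies within $40(k+2)\epsilon$ to the left of $\theta+39\epsilon$. Hence

$$U_\lambda1\ge\sum_{k=0}^q\lambda^{-k-1}\frac{0.99\cdot38}{40\pi(k+2)} .$$

By the choice of $q$ in (9), the spectral radius of $U_\lambda$ exceeds one at $\lambda=1/0.99$. It is continuous in $\lambda$ and tends to zero, so it equals one at some larger $\lambda$. By the Krein–Rutman theorem, a positive compact operator has its spectral radius, if nonzero, as an eigenvalue. This gives a solution of (10).

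*An approximate eigenvector.* Take $1<\kappa<\lambda$, and take $p$ and $r$ from Lemma 6. Let $N\equiv-Q \pmod{4Q}$, so that $40N\epsilon\equiv0$ and $39N\epsilon\equiv\pi/2$ modulo $2\pi$. Write $\tilde A=\beta\mathcal M\mathcal C$, where $\mathcal M=M\sum_{|m|\le m_0}e_m$ and $\mathcal Cw=\chi\cdot(w\circ G)$. We take $\chi=1$ on $\mathcal I=\pm(I_1\cup I_2)$. Put

$$\Psi_Nf=f\sin N\theta-(\mathcal Hf)\cos N\theta .$$

We use two facts, in which convergence is in $L^p$.

(a) If $a_1\in L^p$ is odd and $a_2\in L^p$ is even, then $\mathcal M(a_1\sin N\theta+a_2\cos N\theta)-\Psi_Na_1\to0$. For trigonometric polynomials the difference is zero for large $N$, because $\cos N\theta$ vanishes at the nodes and $\Psi_N\sin k\theta=\cos(N-k)\theta$. The general case follows by density.

(b) Let $w_N=a\,e^{iN\Phi}$, where $a\in L^p$, $\Phi$ is smooth, and $|\Phi'|<1$ wherever $a\ne0$. Then $\mathcal Mw_N-w_N\to0$, and $e^{-iN\theta}w_N\to0$ weakly. By density we may take $a$ smooth and supported in $\{|\Phi'|<1\}$, and then we integrate by parts.

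By (10) and the choice of $N$, the function $1_{\mathcal I}\,\mathcal C\Psi_Nf$ has the form in (a) with $a_1=\lambda f$. Let $w_N=(1-1_{\mathcal I})\,\mathcal C\Psi_Nf$. Since $|G'|\le1$, with equality only on $\mathcal I$, each $\mathcal C^kw_N$ is a sum of two functions of the form in (b). The series

$$f_N=\Psi_Nf+\sum_{k\ge0}\lambda^{-k-1}\mathcal C^kw_N$$

converges in $L^p$, uniformly in $N$, by (4). Facts (a) and (b) give

$$\|\tilde Af_N-\beta\lambda f_N\|_p\to0.\tag{11}$$

Moreover $e^{-iN\theta}f_N$ converges weakly to $-(if+\mathcal Hf)/2\neq0$, so $\|f_N\|_p$ stays away from zero.

*An exact eigenvalue.* We have $\tilde A/\beta=L+F$. Fix $\kappa'\in(\kappa,\lambda)$. By Lemma 6, $I-\mu^{-1}L$ has a uniformly bounded inverse for $|\mu|\ge\kappa'$ and large $N$. Truncating the Fourier series of $\varphi_\pm$ in (5) writes $F$ as an operator of bounded rank plus one of arbitrarily small norm, uniformly in $N$.

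Consider the operator $I-\mu^{-1}(L+F)+R(\beta\mu)M$ on $L^p$, with $R$ as in Lemma 5. It is a perturbation of bounded rank and bounded norm of an operator with uniformly bounded inverse. Let $\Delta_N(\mu)$ be the determinant of this finite-rank perturbation. These functions are analytic and uniformly bounded on $|\mu|>\kappa'$, and $\Delta_N(\infty)=1$.

If $\Delta_N(\lambda)$ stayed away from zero along a subsequence, the inverse at $\mu=\lambda$ would be bounded, contradicting (11). So $\Delta_N(\lambda)\to0$. By the theorems of Montel and Hurwitz, $\Delta_N$ has a zero $\mu_N$ with $\mu_N\to\lambda$.

A corresponding null vector lies in $\mathcal P_N$, so by Lemma 5 the number $\beta\mu_N$ is an eigenvalue of $A$. Its eigenvector is in the range of $A$, and hence is a polynomial in $x$. Finally, $\beta\lambda>1$. Since the remainder in (8) is quadratic, the fixed point is unstable. ■

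## 5. Conclusions

In analytic, nondegenerate concave problems with interior choices, a uniform turnpike and no resonance, Chebyshev value function iteration needs no shape constraints once the degree is large. It preserves concavity, converges at nearly the rate of exact value iteration, and attains exponential accuracy. Concavity, monotonicity, a turnpike and infinite differentiability together do not ensure stability. We have not estimated the degree required or shown that nonresonance is necessary, and the analysis does not cover binding constraints or sparse grids.
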